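# How small can the test sets of the algebraic ϵ-constraint method be? Gaps in knapsack Pareto frontiers

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiple objective programming; Non-dominated set; ϵ-constraint method; Unbounded knapsack problem; Test sets; Lower bounds

## Abstract

The algebraic ϵ-constraint method traverses a bi-objective Pareto frontier with a single test set, computed for an ordering that compares the two costs lexicographically. We study how small such a test set can be if the problem may be reformulated freely and only the given right-hand side has to be served. Up to an additive logarithm of the frontier size, the answer is the number of distinct gaps between consecutive non-dominated points.

We then bound this number for knapsack problems with a fixed number $m$ of constraints and non-negative integer weights and profits at most $\Delta$. In the unbounded case its maximum is $\Theta(\Delta^{3/2})$ for $m=1$ and $\Theta(\Delta^{1+2m/3})$ for $m\ge3$. For $m=2$ the exponent lies between $2$ and $7/3$. In the 0–1 case the maximum is $\Theta(\Delta^{m+1})$ for every $m$. Three items already suffice to force test sets of exponential size in every formulation of an unbounded knapsack problem.

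## 1. Introduction

The Pareto frontier of an integer problem can be very long, and a method that generates it benefits from any repetition in the steps between its points. The more varied these steps are, the less can be gained by computing them in advance.

In Hartillo-Hermoso, Jiménez-Tafur, and Ucha-Enríquez (2020), the steps are stored in one test set, a Gröbner basis (cf. Thomas, 1995). It solves all the ϵ-constraint problems and identifies the values of ϵ that give new points. The experiments are favourable for unbounded knapsack problems, and much less so for 0–1 problems or several knapsacks. The authors identify the size of the test set as the main obstacle. One may hope to remove it by truncating the basis (Thomas & Weismantel, 1997), by breaking the remaining ties differently, or by using a formulation with additional variables.

Their Theorem 3.2 suggests a limit to all these remedies. It shows that each *gap*, the difference in the constrained cost between two consecutive non-dominated points, is the slack component of a test vector. Gaps depend only on the frontier, so we ask how many distinct gaps a frontier can have.

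In Gomory (1965), the difference between the integer and the continuous value of a program is shown to be periodic deep inside the cone of an optimal basis. In Wolsey (1971), the underlying group relaxation is strengthened by keeping some non-negativity constraints.

In Eisenbrand and Weismantel (2020), the Steinitz lemma is used to bound the distance between integer and continuous optima. In Eisenbrand, Hunkenschröder, and Klein (2018), it bounds the norm of Graver elements. For $m$ constraints and coefficients at most $\Delta$, the latter result shows that the gaps have size $O(\Delta^{m+1})$, and hence that there are $O(\Delta^{m+1})$ distinct ones. We know of no better bound in the literature.

Distinct gaps have also been counted in number theory, starting with the three-gap theorem (Sós, 1958). In Balog, Granville, and Solymosi (2014), a square-root bound is obtained for sets with a small sumset. These results do not concern Pareto frontiers.

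Our first contribution is to show that, up to a logarithmic term, the number of distinct gaps is the only obstruction that survives reformulation. Our main contribution is its worst-case order for knapsack problems, with any number of items and any capacities:

| Constraints | Unbounded | 0–1 |
|---|---|---|
| $m=1$ | $\Theta(\Delta^{3/2})$ | $\Theta(\Delta^{2})$ |
| $m=2$ | $\Omega(\Delta^2)$ and $O(\Delta^{7/3})$ | $\Theta(\Delta^{3})$ |
| fixed $m\ge3$ | $\Theta(\Delta^{1+2m/3})$ | $\Theta(\Delta^{m+1})$ |

Thus the unbounded case has a worst-case advantage that does not depend on the formulation. The upper bounds combine the ideas of Gomory and of Eisenbrand and Weismantel with two further ingredients: a volume bound over all the optimal bases, and a proximity bound that improves as the frontier becomes steeper.

Section 2 fixes the notation. Section 3 contains the main results, and Section 4 gives a small example in which all the gaps are different. Section 5 presents the conclusions. The constructions for several constraints and for 0–1 variables are in Appendix A.

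## 2. Preliminaries

Consider a problem with integer data and a finite, non-empty feasible set:

$$\min\ c_1(x),\,c_2(x)\quad\text{s.t.}\quad Ax=b,\quad x\in\mathbb Z^n_{\ge0}.\tag{1}$$

Write its Pareto frontier as $\mathcal N=\{(u_i,v_i):1\le i\le|\mathcal N|\}$, with $u_1<u_2<\cdots$. The *gaps* are the numbers $u_{i+1}-u_i$, and $g(\mathcal N)$ denotes the number of distinct gaps. A *formulation* of $\mathcal N$ is any problem (1), with any number of variables and constraints, whose frontier is a translate of $\mathcal N$.

The problem $P_2(\epsilon)$ minimises $c_2$ subject to the constraints of (1) and $c_1(x)+s=\epsilon$, $s\ge0$. As in Hartillo-Hermoso et al. (2020), points are compared first by $c_2$, then by $c_1$, and finally by some total ordering $\prec$.

**Definition 2.1.** A set $\mathcal T\subset\mathbb Z^{n+1}$ is an *ϵ-test set* if, for every integer $\epsilon$, each feasible point $(x,s)$ of $P_2(\epsilon)$ other than the smallest can be turned into a smaller feasible point by subtracting an element of $\mathcal T$. We denote by $\tau(\mathcal N)$ the least size of an ϵ-test set, over all formulations of $\mathcal N$ and all choices of $\prec$.

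Only the given $b$ is involved in this definition. It covers the Gröbner basis $\mathcal T_{21}$ of Hartillo-Hermoso et al. (2020), and any truncation that remains valid for this $b$ and all $\epsilon$.

The bi-objective knapsack problem with $m$ constraints is

$$\max\ p\cdot x,\ q\cdot x\quad\text{s.t.}\quad Ax\le b,\tag{2}$$

with $x\in\mathbb Z_{\ge0}^n$ in the unbounded case and $x\in\{0,1\}^n$ in the 0–1 case. The entries of $A,p,q$ lie in $\{0,\dots,\Delta\}$, no column $a_j$ of $A$ is zero, and $b\in\mathbb Z^m_{\ge0}$. We take $c_1=-p$ and $c_2=-q$, and write item $j$ as $(a_j,p_j,q_j)$.

Let $V(y)$ be the largest value of $p\cdot x$ over the feasible points with $q\cdot x\ge y$. The gaps are exactly the non-zero values of

$$\gamma(y)=V(y)-V(y+1),$$

taken over the integers $y\ge0$ for which $V(y+1)$ is defined.

**Notation 1.** We write $g_m(\Delta)$ and $g_m^{01}(\Delta)$ for the maximum of $g(\mathcal N)$ over all unbounded and all 0–1 problems (2), respectively, with $n$ and $b$ arbitrary. Implicit constants depend only on $m$.

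We use the Steinitz lemma in the form of Grinberg and Sevast'yanov (1980).

**Theorem 2.1.** *Vectors in $\mathbb R^m$ that have sum zero and $\ell_\infty$-norm at most $\Delta$ can be ordered so that every partial sum has $\ell_\infty$-norm at most $m\Delta$.*

## 3. Main results

The lower bound in the first theorem is the argument of Theorem 3.2 of Hartillo-Hermoso et al. (2020), applied to an arbitrary formulation.

**Theorem 3.1.** *For every frontier,*
$$g(\mathcal N)\le\tau(\mathcal N)\le g(\mathcal N)+\lceil\log_2|\mathcal N|\rceil+1 .$$

**Proof.** Let $x$ be the smallest solution with costs $(u_i,v_i)$, where $i<|\mathcal N|$. It is not optimal for $P_2(u_{i+1})$, so a test vector leads to a smaller point $x'$ with $c_1(x')\le u_{i+1}$. By the efficiency and the choice of $x$, we have $c_2(x')<v_i$. This forces $c_1(x')=u_{i+1}$, so the slack component of the test vector is $u_{i+1}-u_i$. The lower bound follows.

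For the upper bound, translate $\mathcal N$ into the non-negative quadrant. Put $v_0=v_1+1$ and $k=\lceil\log_2|\mathcal N|\rceil$, and let $\delta_i\in\{0,1\}^k$ be the binary expansion of $i-1$. Let $X$ consist of the integer points

$$(0,\delta_i,u_i,v)\quad(v_i\le v<v_{i-1}),\qquad (1,\delta_i,u_{i+1},v_i-1)\quad(i<|\mathcal N|).$$

The last two coordinates are the costs, so the frontier is $\mathcal N$. The points of $X$ above any vertex of the cube $[0,1]^{k+1}$ form an integer interval. Hence $X$ is the set of integer points of its convex hull, and adding slack variables gives a formulation.

Choose $\prec$ lexicographic. In decreasing order, the points of $X$ form a path with three kinds of step:

1. $v$ decreases by one. This uses one vector.
2. $(0,\delta_i,u_i,v_i)\to(1,\delta_i,u_{i+1},v_i-1)$. This uses $g(\mathcal N)$ vectors.
3. $(1,\delta_i,u_{i+1},v_i-1)\to(0,\delta_{i+1},u_{i+1},v_i-1)$. This uses at most $k$ vectors, one for each length of the binary carry.

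Since $c_1$ never decreases along the path, the feasible set of each $P_2(\epsilon)$ is an initial segment of it. The steps therefore give an ϵ-test set. □

**Remark 1.** This formulation is built from the frontier, so it is not an algorithm. Its role is to limit the lower bounds that can hold for all formulations.

The logarithmic term is necessary, by a standard midpoint argument (cf. Lubin, Vielma, & Zadik, 2022). The frontier $\{(i,-i^2):1\le i\le N\}$ has $g=1$. In any formulation, all differences of feasible points lie in the lattice generated by the $x$-parts of the test vectors. If $N>2^{|\mathcal T|}$, two efficient solutions with different costs differ by twice a lattice vector. Their midpoint is then feasible and dominates a point of the frontier, which is impossible.

**Theorem 3.2.** *Let $m$ be fixed.*

1. $g_1(\Delta)=\Theta(\Delta^{3/2})$.
2. $g_m(\Delta)=\Theta(\Delta^{1+2m/3})$ *for $m\ge3$.*
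3. $g_2(\Delta)=\Omega(\Delta^2)$ *and* $g_2(\Delta)=O(\Delta^{7/3})$.
4. $g^{01}_m(\Delta)=\Theta(\Delta^{m+1})$ *for $m\ge1$.*

*The lower bounds hold with positive coefficients and with capacities polynomial in $\Delta$. They use four items in part 1, and $m+5$ items in parts 2 and 3.*

Since $|\mathcal N|\le1+\Delta\|b\|_1$, the two theorems give the following.

**Corollary 3.2.1.** *Among problems (2) with capacities at most $2^\Delta$, the maximum of $\tau(\mathcal N)$ satisfies the same estimates as in Theorem 3.2.*

We now prove the lower bound of part 1 and all the upper bounds. The remaining lower bounds are Propositions A.1 and A.2.

### 3.1. Four items

The semigroup generated by $G$ and $G+1$ has consecutive differences of every size up to $G$. The next instance reproduces this classical pattern for $G=H^3$, using coefficients of order only $H^2$.

**Proposition 3.1.** *Let $H\ge2$. In the unbounded knapsack problem with capacity $b=H^3(H^2+1)$ and the following items, every integer from $1$ to $H^3-1$ is a gap.*

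| item | $a_j$ | $p_j$ | $q_j$ |
|---|---|---|---|
| 1 | $1$ | $H+1$ | $1$ |
| 2 | $H$ | $H^2+H$ | $H+1$ |
| 3 | $H^2$ | $H^2$ | $2H^2+H+1$ |
| 4 | $H^2+1$ | $H^2+H+2$ | $2H^2+H+2$ |

**Proof.** Because of item 1, efficient solutions fill the knapsack. For such a solution put $k=x_3+x_4$ and $j=x_4\le k$. Then

$$p\cdot x=(H+1)b-H^3k+j,\qquad q\cdot x=b+x_2+(H^2+H+1)k .$$

Given $k$ and $j$, the best choice is $x_2=b/H-Hk-\lceil j/H\rceil$. After a translation, the candidate points are therefore

$$\bigl(j-H^3k,\ (H^2+1)k-\lceil j/H\rceil\bigr),\qquad 0\le j\le k,$$

and all those with $k\le H^3$ are feasible.

Fix $0\le k\le H^3-2$ and let $y=(H^2+1)k$. A point with second coordinate at least $y+1$ has index $k'>k$, so its first coordinate is at most $-(H^3-1)(k+1)$. The choice $k'=j=k+1$ attains this value. Its second coordinate is at least $y+1$, because $\lceil(k+1)/H\rceil\le H^2$.

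The only other candidate with second coordinate at least $y$ has index $k$ and $j=0$. Its first coordinate, $-H^3k$, is larger. Hence $\gamma(y)=H^3-1-k$. □

For $H=22$ all weights and profits are below $1000$, and every formulation needs at least $10{,}647$ test vectors. For comparison, Hartillo-Hermoso et al. (2020) report about $104$ on average for uncorrelated random instances with 50 items.

### 3.2. The upper bound for unbounded problems

Add to (2) the $m$ slack columns $(e_l,0,0)$ and a surplus column $(0,0,-1)$, keeping the names $A,p,q$. Let $M$ be the matrix with columns $(a_j,q_j)$. Then

$$V(y)=\max\{p\cdot x: Mx=(b,y),\ x\ge0\text{ integer}\}.$$

Let $L(y)\ge V(y)$ be the value of the linear relaxation. It is concave, non-increasing and piecewise linear on an interval $[0,Y]$.

**Rounding.** Put $w=(m+1)\Delta$ and let $y$ be an integer. Suppose that $M\xi=(b,y+w)$, where $\xi$ has at most $m+1$ non-zero coordinates and non-negative surplus. Round its item coordinates down, and adjust the slacks and the surplus so that $Mx=(b,y)$. The slacks do not decrease, the surplus remains non-negative, and $p\cdot x\ge p\cdot\xi-w$. In particular,

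$$V(y)\ge L(y+w)-w\qquad\text{if }0\le y\le Y-w.\tag{3}$$

**Bases.** Set $K_0=1$ if $m=1$, and $K_0=\Delta^{2m/3}$ if $m\ge2$. Let $[y_0,Y]$ be the part of the domain where $L$ has slope at most $-K_0$, with $y_0=Y$ if there is no such part.

For each maximal linear piece in this interval, of slope $-K$, choose a basic optimal dual solution $(\lambda,K)$. Its reduced costs are

$$r_j=\lambda\cdot a_j-Kq_j-p_j\ge0,$$

and

$$p\cdot x=\lambda\cdot b-Ky-r\cdot x\qquad\text{whenever }Mx=(b,y).\tag{4}$$

The columns with $r_j=0$ span $\mathbb R^{m+1}$ and do not include the surplus column. Their cone contains $(b,y)$ for every $y$ in the piece. Triangulate this cone using those columns.

For a basis $B$ of the triangulation, let $\xi(y)$ be the solution of $M\xi=(b,y)$ supported on $B$. Put

$$D=|\det M_B|,\qquad E=KD,\qquad z=\xi(y+D)-\xi(y),\qquad S=\operatorname{supp}z .$$

The vector $z$ is integral and independent of $y$. It satisfies $Az=0$, $q\cdot z=D$ and $p\cdot z=-E$, so $E$ is a positive integer.

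Each set $\{y:\xi(y)\ge0\}$ is a closed interval. We can therefore choose $y_0<y_1<\dots<y_N=Y$ and distinct bases $B_1,\dots,B_N$ such that $B_i$ is feasible on $[y_{i-1},y_i]$. We write $D_i$ and $E_i$ for their parameters.

**Lemma 3.1.** $\sum_iE_i\le(m+1)!\,\Delta^{m+1}$.

**Proof.** The map $(a,q)\mapsto(a,\lambda\cdot a-Kq)$ has determinant $-K$, and it sends $(a_j,q_j)$ to $(a_j,p_j)$ for $j\in B_i$. So the simplex with vertices $0$ and $(a_j,p_j)$, $j\in B_i$, has volume $E_i/(m+1)!$. It lies in $[0,\Delta]^{m+1}$, and it suffices to show that these simplices have disjoint interiors.

For two bases from the same piece, this holds because they belong to one triangulation. Suppose that $(a,p)$ lies in simplices from different pieces, with dual solutions $(\lambda,K)$ and $(\lambda',K')$. Write it as a non-negative combination of the columns of the first basis, and let $q$ be the same combination of the $q_j$. Then

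$$(\lambda\cdot a-p)/K=q\le(\lambda'\cdot a-p)/K'.$$

By symmetry, equality holds. Since $K\ne K'$, the intersection lies in a hyperplane. □

Fix one of the bases $B=B_i$. Outside $S$, the coordinates of $\xi(y)$ are constant and non-negative. For integer $y$ consider the extended group relaxation

$$\rho(y)=\min\{r\cdot x:\ Mx=(b,y),\ x\text{ integer},\ x_j\ge0\text{ for }j\notin S\}.\tag{5}$$

Rounding $\xi(y+w)$ gives a feasible point. The minimum exists because $r$ is rational, non-negative and zero on $S$. From (4) and from translation by $z$ we obtain

$$0\le\rho(y)\le(K+1)w,\qquad\rho(y+D)=\rho(y).\tag{6}$$

**Proposition 3.2.** *There is a number $R\ge\Delta$, depending only on $m$ and $\Delta$, such that (5) always has a minimiser satisfying*
$$x_j\ge\xi_j(y)-R|z_j|\qquad\text{for all }j\in S.$$
*One can take $R=5\Delta$ for $m=1$, and $R=O(\Delta^{1+m/3})$ for $m\ge2$.*

**Proof.** Write $\xi=\xi(y)$. Among the minimisers choose $x$ with $\sum_{j\notin S}|x_j-\xi_j|$ least, and put $d=x-\xi$. Then $Md=0$ and $p\cdot d=-\rho(y)$.

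*Case $m=1$.* Label $B=S=\{i,j\}$ so that $z_i=-a_j$ and $z_j=a_i$. Then $D=a_iq_j-a_jq_i$ and $E=a_jp_i-a_ip_j$.

We have $\sum_{k\notin B}x_k<D$. Otherwise some non-empty family of the non-basic columns used by $x$, counted with multiplicity, would have its sum in the lattice $M_B\mathbb Z^2$, which has index $D$. Exchanging this family for basic columns would give a closer minimiser.

Using $Md=0$, $p\cdot d=-\rho(y)$ and $q_i,p_j\ge0$, we get

$$Dd_j=-\sum_{k\notin B}x_k(a_iq_k-a_kq_i)\ge-a_iD\Delta,$$

$$Ed_i=-a_j\rho(y)-\sum_{k\notin B}x_k(a_jp_k-a_kp_j)\ge-a_j\bigl(\rho(y)+D\Delta\bigr).$$

Since $K\ge1$, we have $D\le E$, and (6) gives $\rho(y)\le4E\Delta$. Thus $R=5\Delta$ works.

*Case $m\ge2$.* Let $Z=|z_{j^*}|=\|z\|_\infty$. Write $d=d'+\theta z$ with $d'_{j^*}=0$. Then $Ad'=0$, and $d'$ is integral outside $B$.

Round $d'$ towards zero and write the result as a sum of $\Lambda$ signed unit vectors, without cancellation. Apply Theorem 2.1 to their images under $A$, together with the images of the at most $m+1$ fractional remainders. The partial sums $\mathbf u_0=0,\dots,\mathbf u_\Lambda$ of the unit vectors are distinct, and

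$$\|A\mathbf u_t\|_\infty\le(2m+1)\Delta .$$

We also use the vectors $\mathbf v_l=\lfloor lz/Z\rfloor$ for $0\le l<Z$. They are supported on $S$, have $j^*$-coordinate $l\,\mathrm{sgn}(z_{j^*})$, and satisfy $\|A\mathbf v_l\|_\infty\le(m+1)\Delta$.

We claim that the map

$$(t,l)\longmapsto\bigl(A(\mathbf u_t+\mathbf v_l),\ \ q\cdot(\mathbf u_t+\mathbf v_l)\bmod D\bigr)$$

is injective. Suppose that $(t,l)$ and $(t',l')$ have the same image, with $t\ge t'$. Then, for some integer $k$, the vector

$$h=\mathbf u_t-\mathbf u_{t'}+\mathbf v_l-\mathbf v_{l'}-kz$$

satisfies $Mh=0$.

Outside $S$, each $h_j$ lies between $0$ and $d_j$, so $x_j-h_j$ lies between $x_j$ and $\xi_j$. Hence $x-h$ is feasible for (5). If $r_j>0$ then $\xi_j=0$ and so $h_j\ge0$. Thus $x-h$ is also a minimiser, and the choice of $x$ forces $h$ to vanish outside $S$.

The columns in $S$ are linearly independent, so $h=0$. The coordinate $j^*$ now gives $l-l'=kZ$. Therefore $l=l'$ and $k=0$, and then $t=t'$. This proves the claim.

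It follows that $(\Lambda+1)Z\le((6m+5)\Delta)^mD$. Moreover, $KD=|p\cdot z|\le(m+1)\Delta Z$. Consequently

$$\|d'\|_1\le(m+1)(\Lambda+1)\le(m+1)^2(6m+5)^m\,\frac{\Delta^{m+1}}{K}=O(\Delta^{1+m/3}).$$

Finally, $\theta E=\rho(y)+p\cdot d'$ and $E\ge K\ge\Delta$. So (6) gives $|\theta|\le2w+\|d'\|_1$. For $j\in S$ we conclude that $|d_j|\le(2w+2\|d'\|_1)|z_j|$. □

**Proof of the upper bounds in parts 1–3 of Theorem 3.2.** If $y+1+w\le y_0$, then (3) gives

$$\gamma(y)\le L(y)-L(y+1+w)+w\le K_0(w+1)+w.$$

These $y$ produce $O(K_0\Delta)$ distinct gaps. The integers in $(y_0-w-1,y_0)$ and in $(Y-w-1,Y)$ produce $O(\Delta)$ more. It remains to treat $y_0\le y\le Y-w-1$.

If $y_{i-1}+RD_i\le y\le y_i-RD_i$, then $\xi_j(y)\ge R|z_j|$ for the basis $B_i$. The minimiser of Proposition 3.2 is then non-negative, and (4) gives

$$V(y)=\lambda\cdot b-Ky-\rho(y).$$

By (6), $\gamma(y)=\gamma(y-D_i)$ whenever $y_{i-1}+(R+1)D_i\le y\le y_i-RD_i-1$. So each remaining gap occurs at some $y\in[y_{i-1},y_i]$ outside this range, still with $y\le Y-w-1$.

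Let $U$ be the set of points that lie in some $[y_{i-1},y_i]$ within distance $(R+w+2)D_i$ of one of its ends. For the $y$ just chosen, $[y,y+1+w]\subset U$. The set $U$ has at most $N+1$ components, and the total decrease of $L$ over it is at most $2(R+w+2)\sum_iE_i$.

For a component $[\alpha,\beta]$, the sum of $\gamma(y)$ over the integers with $[y,y+1+w]\subset[\alpha,\beta]$ telescopes. By (3), it is at most $L(\alpha)-L(\beta)+w$. Since $N\le\sum_iE_i$, Lemma 3.1 shows that the remaining distinct gaps have sum at most

$$2(R+w+2)\sum_iE_i+w(N+1)=O(R\Delta^{m+1}).$$

Any $k$ distinct positive integers have sum at least $k^2/2$. Hence

$$g(\mathcal N)=O\bigl(K_0\Delta+\sqrt{R\Delta^{m+1}}\bigr).$$

This is $O(\Delta^{3/2})$ for $m=1$ and $O(\Delta^{1+2m/3})$ for $m\ge2$. □

### 3.3. The upper bound for 0–1 problems

This bound follows from the argument of Eisenbrand et al. (2018). Let $x$ and $x'$ be efficient solutions for consecutive points, including their slacks, with $q\cdot x'>q\cdot x$. Order the unit steps of $x'-x$ by Theorem 2.1, and repeatedly cut out shortest segments between equal partial sums. This writes $x'-x$ as a sum, without cancellation, of integer vectors in the kernel of $(A\ \ I)$, each of $\ell_1$-norm at most $(2m\Delta+1)^m$.

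One of these vectors, $h$, has $q\cdot h>0$. The point $x+h$ lies between $x$ and $x'$, so it is feasible, and therefore $p\cdot(x+h)\le p\cdot x'$. Every gap is thus at most $\Delta(2m\Delta+1)^m$, which gives the upper bound in part 4. □

## 4. A working example

We show that with three items a test set may need a separate vector for every step of the frontier. For an integer $h\ge2$, take the unbounded problem with capacity $h^2$ and items

$$(h,\ 2h,\ 1),\qquad(h,\ 1,\ 2h),\qquad(h+1,\ 3,\ 2h+2).$$

Put $\sigma=2h-1$. An efficient solution without the third item contains $h$ items, and gives one of the points

$$X_i=\bigl(h+\sigma(h-i),\ h+\sigma i\bigr),\qquad0\le i\le h.$$

A solution with the third item contains at most $h-1$ items. Any $h-1$ items fit, and the third item is better than the second in both profits. So an efficient solution of this kind has $j$ copies of the third item and $h-1-j$ copies of the first, with $1\le j\le h-1$.

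Its point $Y_j$ exceeds $X_{j+1}$ by $2j-1$ in the first coordinate, and exceeds $X_j$ by $2j-1$ in the second. Since $0<2j-1<\sigma$, the frontier is

$$X_0,\ X_1,\ Y_1,\ X_2,\ Y_2,\ \dots,\ Y_{h-1},\ X_h .$$

The gaps are $\sigma$ and the numbers $\sigma-(2j-1)$ and $2j-1$. So each of $1,\dots,2h-1$ occurs exactly once. For $h=3$ the frontier is

$$(18,3),\ (13,8),\ (9,9),\ (8,13),\ (6,16),\ (3,18),$$

with gaps $5,4,1,2,3$.

By Theorem 3.1, every formulation needs at least $|\mathcal N|-1=2h-1$ test vectors, although the instance has only $O(\log h)$ bits.

## 5. Conclusions

For the ordering used by the algebraic ϵ-constraint method, the number of distinct gaps determines the smallest test set over all formulations, up to an additive logarithmic term. No truncation or reformulation can give test sets of size polynomial in the input length, even for three items.

In terms of the coefficient bound $\Delta$, the worst-case exponent is $m+1$ for 0–1 knapsack problems. For unbounded problems it is smaller for every $m$, and it equals $3/2$ for $m=1$ and $1+2m/3$ for $m\ge3$.

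We have not determined the exponent for the unbounded problem with $m=2$, which lies between $2$ and $7/3$. Our upper bounds on $\tau$ concern the best formulation for a given right-hand side. They do not bound the Gröbner basis of the natural formulation.

## Appendix A. The constructions for several constraints and for 0–1 variables

The instances below have coefficients $O(\Delta)$. We construct them for every large $\Delta$, or for every large square or cube $\Delta$. By monotonicity in $\Delta$, this suffices for Theorem 3.2.

Given integer linear forms $\lambda,\mu$ on $\mathbb Z^m$, define the *reduced value* of a triple $(a,p,q)\in\mathbb Z^{m+2}$ as $(p-\lambda(a),\,q-\mu(a))$. A triple is *null* if its reduced value is zero. A unit of slack in row $l$ has reduced value $(-\lambda(e_l),-\mu(e_l))$.

The objective vector of a solution equals $(\lambda(b),\mu(b))$ plus the reduced values of its items and slacks. We omit this constant from now on. We write $\Sigma a$ for the sum of the coordinates of $a$.

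**Lemma A.1.** *Suppose that we are given the following triples, with entries of any sign and of size $O(\Delta)$:*

- *$m$ null triples whose weights form a basis of $\mathbb Z^m$;*
- *a null triple $\omega$ with all entries at least $\Delta$;*
- *some further triples, called active.*

*Then there are items with positive entries $O(\Delta)$ and the same reduced values, and a capacity vector polynomial in $\Delta$, with the following property. Every selection of at most $\Delta^{m+1}$ active items can be completed by null items to a solution without slack. If the other triples are already positive, $\omega$ is not needed.*

**Proof.** Add a large constant multiple of $\omega$ to each of the other triples, and keep $\omega$ as an item. The reduced values do not change, and the weights of the null items still generate $\mathbb Z^m$.

By Cramer's rule, the weight of any such selection is an integer combination of the null weights, with coefficients bounded by some integer $C=\Delta^{O(1)}$. Take $b$ to be $C$ times the sum of the null weights. The completion then uses between $0$ and $2C$ copies of each null item. □

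**Proposition A.1.** *There are unbounded problems with $m+5$ items that have $\Omega(\Delta^{1+2m/3})$ distinct gaps if $m\ge3$, and $\Omega(\Delta^2)$ distinct gaps if $m=2$.*

**Proof.** Let $t\ge2$ be an integer. Put $\Delta=t^3$ and $H=t^m$ if $m\ge3$. Put $\Delta=t^2$ and $H=t$ if $m=2$. In both cases let

$$G=\Delta H^2,\qquad Q=2\Delta+2.$$

We will obtain $G-1-H^2$ distinct gaps.

*Step 1: two linear forms.* Let $f_0,\dots,f_{m-2}$ be the first $m-1$ unit vectors, and let $f_{m-1}=(1,\dots,1)$. We define forms $\kappa$ and $\alpha$ on this basis, beginning with $\kappa(f_0)=1$ and $\alpha(f_0)=0$.

For $m\ge3$, write $m=3\nu+s$ with $s\in\{0,1,2\}$, and set

$$\bigl(\kappa(f_l),\alpha(f_l)\bigr)=\begin{cases}(t^s\Delta^{l-1},\ \Delta^l)&\text{if }1\le l\le\nu,\\ (0,\ t^{3-s}\Delta^{l-\nu})&\text{if }\nu<l\le m-1.\end{cases}$$

Then $\kappa(f_\nu)=H/\Delta$ and $\alpha(f_{m-1})=H^2$. Define

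$$n_0=\Delta f_{m-1}-f_0,\qquad n_1=f_1-t^sf_0,\qquad n_{\nu+1}=f_{\nu+1}-t^{3-s}n_1,$$

and $n_l=f_l-\Delta f_{l-1}$ for the other indices $2\le l\le m-1$. These $m$ vectors generate, in turn, $f_{\nu+1},\dots,f_{m-1},f_0,f_1,\dots,f_\nu$. So they form a basis of $\mathbb Z^m$.

For $m=2$, set $\kappa(f_1)=0$ and $\alpha(f_1)=\Delta$, and use the basis $n_0=\Delta f_1-f_0$, $n_1=f_1$.

In both cases $(\kappa,\alpha)$ takes the value $(-1,G)$ at $n_0$, the value $(0,\Delta)$ at $n_1$, and the value $(0,0)$ at the other $n_l$. Moreover, every unit vector $e$ satisfies

$$\alpha(e)\ge0,\qquad\alpha(e)+\kappa(e)\ge0,\qquad\kappa(e)\ge-H.\tag{A.1}$$

This is clear except for $e=f_{m-1}-\sum_{l<m-1}f_l$. For that vector, $(\kappa,\alpha)=(-1,\Delta)$ if $m=2$. If $m\ge3$, then $\kappa(e)\ge-3H/\Delta\ge-H$ and $\alpha(e)\ge H^2-2H-2H^2/\Delta\ge H$.

*Step 2: the items.* Take $\lambda=\alpha+G\kappa$ and $\mu(a)=\Sigma a-Q\kappa(a)$. To a weight $a$ and a *type* $(k,\pi,\varphi)\in\mathbb Z^3$ we associate the triple with

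$$p=\alpha(a)+\pi-G\,(k-\kappa(a)),\qquad q=\Sigma a+\varphi+Q\,(k-\kappa(a)).$$

Its reduced value is $(\pi-Gk,\ \varphi+Qk)$.

With type zero, the weights $n_l$ give null triples with entries $O(\Delta)$. The weight $2n_0+n_1$ gives a null triple $\omega$ with all entries at least $\Delta$.

We use four active triples, of types

$$T_1=(1,1,0),\quad T_2=(H,0,1),\quad T_3=(H+1,H,1),\quad T_4=(H+2,H+2,1).$$

For each of them it suffices to find a weight $a$ with entries $O(\Delta)$ such that $\kappa(a)=k$ and $\alpha(a)+\pi=O(\Delta)$. For $T_1$, and for all four types when $m=2$, take $a=kf_0$.

In the remaining cases start from $a=\Delta f_\nu+(k-H)f_0$, which has $\kappa(a)=k$ and $0\le\alpha(a)+\pi<G$. The vectors $n_1,f_{\nu+1},\dots,f_{m-1}$ have $\kappa=0$. Their $\alpha$-values increase from $\Delta$ to $G/\Delta$ by factors of at most $\Delta$. Subtracting them greedily, at most $\Delta$ times each, brings $\alpha(a)+\pi$ into $[0,\Delta)$.

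Lemma A.1 now gives an instance with $m+5$ items.

*Step 3: the gaps.* A unit of slack with weight $e$ has type $(\kappa(e),-\alpha(e),-1)$. By (A.1), these types satisfy

$$\pi\le k,\qquad H\varphi\le k,\qquad\pi\le H(k-H\varphi),\tag{A.2}$$

and so do $T_1,\dots,T_4$. The inequalities are linear and homogeneous, so they hold for the total type of every feasible solution.

Fix $k$ with $H^2\le k\le G-2$. Write $k=Hh+j$ with $0\le j<H$, so that $j<h$, and put $y=Qk+h$. Consider a solution of total type $(k',\pi',\varphi')$ whose second objective is at least $y$. By (A.2), that objective is at most $Qk'+\lfloor k'/H\rfloor$. So there are two possibilities:

1. $k'=k$ and $\varphi'=h$. The second objective is exactly $y$, and the first is at most $Hj-Gk$.
2. $k'>k$. The first objective is at most $-(G-1)(k+1)$, which is less than $-Gk$.

The bound in the first case is attained by $(h-j)T_2+jT_3$.

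The bound in the second case is attained by $h'=\lfloor(k+1)/(H+2)\rfloor$ copies of $T_4$, together with enough copies of $T_1$ to make $k'=k+1$. This solution has second objective at least $y+1$, because

$$h-h'\le\frac{2k}{H(H+2)}+1\le Q-1 .$$

Both selections have fewer than $G\le\Delta^{m+1}$ active items, so they can be completed without slack. Therefore

$$\gamma(y)=G-1-k+Hj>0 .$$

This number determines $j$, by reduction modulo $H$, and then $k$. The $G-1-H^2$ values of $k$ thus give distinct gaps. □

**Proposition A.2.** *For $m\ge1$ and $\Delta\ge3$, there is a 0–1 problem with coefficients $O(\Delta)$ in which every integer $\gamma$ with $2\Delta^m<\gamma<\Delta^{m+1}$ is a gap.*

**Proof.** Use the basis $f_1=(1,\dots,1)$ and $f_l=e_l$ for $2\le l\le m$. Set $\lambda(f_l)=\Delta^l$ and $\mu(a)=\Sigma a$. The weights $f_1$ and $f_l-\Delta f_{l-1}$ form a basis of $\mathbb Z^m$ and give null triples with entries $O(\Delta)$.

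For each $\gamma$ in the stated range, choose a combination $a$ of the $f_l$, with integer coefficients in $[0,\Delta]$, such that $\gamma<\lambda(a)\le\gamma+\Delta$. The active triple $(a,\ \lambda(a)-\gamma,\ \Sigma a+1)$ has reduced value $(-\gamma,1)$.

For $m=1$ all these triples are positive. For $m\ge2$, the weight $2(\Delta f_1-f_2)+f_1$ provides $\omega$. Apply Lemma A.1, and take one binary copy of each active item and $2C$ binary copies of each null item.

A unit of slack lowers the second objective by one and raises the first by at most $2\Delta^m$. The additional active item needed to compensate for it costs more than this. Hence $V(y)$ is minus the sum of the $y$ smallest values of $\gamma$, and each of these values is a gap. □
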